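# On Redundancy after a Faithfulness Violation in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a Gaussian distribution is Markovian to a DAG but has one additional conditional independence, further independences may follow. Drton, Henckel, Hollering and Misra asked which ones, and conjectured that the gaussoid axioms always suffice to derive them. We answer their question with a necessary and sufficient graphical criterion that can be checked in polynomial time. It resembles an idea of Faller and Janzing, who compare two tests by asking whether the active paths of one are mediated by the other. We refute the conjecture on five nodes and show that no set of rules on a bounded number of variables can repair it. With six additional independences, the problem becomes complete for the universal theory of the reals.

## 1 INTRODUCTION

The conditional independence (CI) statements that hold throughout a Gaussian DAG model are its d-separations. Constraint-based discovery usually assumes *faithfulness*, i.e. that the distribution has no others (Spirtes et al., 2000). Yet a large part of the parameter space can lie close to a violation (Uhler et al., 2013). It therefore matters how far a single violation spreads.

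Drton et al. (2024, Problem 3.2) pose this as an implication problem: given a DAG and one additional independence $i\perp\!\!\!\perp j\mid K$, which other independences must hold? They solve it graphically when the determinant that defines the statement is a monomial. In general, they give a divisibility test that is sufficient but not necessary, and that requires expanding symbolic determinants. They also show that on four nodes every such implication follows from the gaussoid axioms, and conjecture this for all DAGs (their Section 5).

We phrase the problem in terms of the *redundancy* of CI-statements (Faller and Janzing, 2025). That work separates what follows from axioms from what follows from a model. It relates two statements by whether the active paths of one run through those of the other, and it builds counterexamples by splitting nodes into coordinates.

**Example 1 (collider with two children).** Consider $i\to c\leftarrow j$ with further edges $c\to k_1$ and $c\to k_2$, edge weights $\lambda$ and noise variances $\omega$. For $K=\{k_1,k_2\}$ and $p=(\lambda_{ck_1},\lambda_{ck_2})^\top$,
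$$\operatorname{Cov}(i,j\mid K)=-\omega_i\omega_j\lambda_{ic}\lambda_{jc}\;p^\top\Sigma_{KK}^{-1}p .$$
If this vanishes, then $\lambda_{ic}\lambda_{jc}=0$ or $p=0$. So $i\perp\!\!\!\perp j\mid K$ implies $i\perp\!\!\!\perp j\mid k_1$.

Now split $c$ into two coordinates, which measure $i+j$ and $i-j$. Let $k_1$ measure the first and $k_2$ the second, with unit noise everywhere. The distribution is still Markovian to the DAG and has $i\perp\!\!\!\perp j\mid K$, but $i$ and $j$ are dependent given $k_1$. The implication thus relies on the dependence passing through a *one-dimensional* bottleneck. We will see that such bottlenecks determine all implications.

**Contributions.** We settle both the problem and the conjecture of Drton et al. In detail,

- we describe all ways in which an unfaithful independence can arise (Proposition 1),
- we give a complete graphical criterion for its consequences, checkable in time $O(|V|(|V|+|E|))$ (Proposition 2),
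- we show that neither the gaussoid axioms nor any other rules on boundedly many variables derive all consequences, even for polytrees (Proposition 3),
- we show that the problem is $\forall\mathbb R$-complete for six additional statements (Proposition 4).

## 2 REDUNDANCY GIVEN ONE VIOLATION

**Notation.** Let $G=(V,E)$ be a DAG. Its *model* consists of the distributions given by $X_v=\sum_{u\to v}\lambda_{uv}X_u+\varepsilon_v$, with $\lambda_{uv}\in\mathbb R$ and independent Gaussian noise of variance $\omega_v>0$. We write $\Sigma$ for the covariance matrix. The *total effect* $p_{uv}$ is the sum, over directed paths from $u$ to $v$, of the products of their weights, with $p_{uu}=1$.

A *statement* $(i,j\mid K)$ has distinct $i,j\notin K$, and it *holds* if $X_i\perp\!\!\!\perp X_j\mid X_K$. Throughout, $s=(i,j\mid K)$ and $t=(a,b\mid C)$.

**Definition 1 (Gaussian redundancy).** We call $t$ *redundant* given $G$ and a set $L$ of statements if $t$ holds in every distribution of the model in which all of $L$ holds.

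For Gaussians, $A\perp\!\!\!\perp B\mid C$ is equivalent to the statements $(a,b\mid C)$ with $a\in A$ and $b\in B$. So this definition also covers conclusions about sets. Every DAG has a faithful Gaussian distribution (Spirtes et al., 2000). Hence, if $s$ is a d-separation, the redundant statements are just the d-separations.

### 2.1 Gates, links and loops

Faller and Janzing (2025) say that $a$ and $b$ are *coupled over* $s$ given $C$ if they are d-connected and each of their active paths contains a sub-path that is active for $s$. This does not imply redundancy. In the DAG with $i\to j$ and $i\to m\to j$, the statement $(i,j\mid m)$ is coupled over $(i,j\mid\emptyset)$. But the latter can hold by cancellation while the former fails. We must require that whole groups of cancelling paths are shared.

**Definition 2 (state graph).** The digraph $D_K$ has two *states* $v^\uparrow,v^\downarrow$ for each $v\notin K$, and one state $v^\circ$ for each $v\in K$. Its arcs are

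- $v^\uparrow\to v^\downarrow$ for $v\notin K$, and
- $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$ for each edge $u\to v$ with $u\notin K$, where both $v^\uparrow$ and $v^\downarrow$ mean $v^\circ$ if $v\in K$.

The *mirror* exchanges $\uparrow$ and $\downarrow$, fixes each $v^\circ$, and reverses all arcs.

This is the Bayes-ball construction (Shachter, 1998): $s$ is a d-separation iff $D_K$ has no walk from $i^\uparrow$ to $j^\downarrow$. Suppose that there is one. A *gate* of $s$ is a state that lies on every such walk. All paths from $i^\uparrow$ to $j^\downarrow$ visit the gates in the same order, which we denote by $<$.

**Definition 3 (pieces and hinges).** For gates $d<d'$, the *stretch* $[d,d']$ consists of the walks from $d$ to $d'$ that visit neither state in between. The other states on these walks form its *interior*.

- A *link* is a stretch between consecutive gates.
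- A *loop* is a strongly connected component, with at least two states, of what remains of $D_K$ after deleting all gates and all interiors of links. All its states count as interior.
- A *piece* is a link or a loop.
- A *hinge* is a node $c$ such that $c^\downarrow$ and $c^\uparrow$ are gates with $c^\downarrow<c^\uparrow$. It is *outer* if no hinge $u$ has $u^\downarrow<c^\downarrow$ and $c^\uparrow<u^\uparrow$.

To compare pieces for different conditioning sets, we introduce symbols $x_v,e_v$ and give each state two *ports*:

| state | in-port | out-port |
|---|---|---|
| $v^\downarrow$ | $e_v$ | $x_v$ |
| $v^\uparrow$ | $x_v$ | $e_v$ |
| $v^\circ$ | $e_v$ | $e_v$ |

**Definition 4 (matching pieces).** The *signature* $(R,Q)$ of a stretch or loop consists of the in-ports $R$ and the out-ports $Q$ of its interior states. For a stretch $[d,d']$, we add the in-port of $d'$ to $R$ and the out-port of $d$ to $Q$. These two are its *gate ports*. A piece is *symmetric* if $R=Q$. Two pieces *match* if their signatures agree, possibly after exchanging $R$ and $Q$.

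Exchanging $R$ and $Q$ amounts to taking the mirror image.

### 2.2 A graphical criterion

Each piece $\beta$ has a polynomial $f_\beta$ in the parameters, defined in Appendix A. Proofs are deferred to Appendix B.

**Proposition 1 (sources of a violation).** *Suppose $s$ is not a d-separation.*

1. *The statement $s$ holds iff $f_\beta=0$ for some asymmetric piece $\beta$ of $s$, or some outer hinge $c$ of $s$ has $p_{ck}=0$ for all $k\in K$.*
2. *For each asymmetric piece $\beta$, the model contains a distribution whose independences are exactly the d-separations and the statements with a piece matching $\beta$.*

This leads to our main result.

**Proposition 2 (complete criterion).** *Suppose neither $s=(i,j\mid K)$ nor $t=(a,b\mid C)$ is a d-separation. Then $t$ is redundant given $G$ and $s$ iff*

1. *every asymmetric piece of $s$ matches a piece of $t$, and*
2. *every outer hinge $c$ of $s$ is a hinge of $t$, and every directed path from $c$ to $C$ meets $K$.*

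*This can be checked in time $O(|V|(|V|+|E|))$.*

In Example 1, the asymmetric pieces are the arcs $i^\downarrow\to c^\downarrow$ and $c^\uparrow\to j^\uparrow$, and $c$ is a hinge. Loops are needed as well.

**Example 2 (a shared loop).** Take the DAG of Drton et al. (2024) with edges $1\to2$, $2\to4$, $3\to4$, $3\to5$ and $4\to5$, and let $s=(2,4\mid5)$. The gates are $2^\uparrow,2^\downarrow,4^\downarrow$. The first link is symmetric. The second link and the loop $\{3^\uparrow,3^\downarrow,5^\circ,4^\uparrow\}$ are asymmetric. They give the three factors of
$$\Sigma_{24}\Sigma_{55}-\Sigma_{25}\Sigma_{45}=(\omega_2+\omega_1\lambda_{12}^2)\cdot\lambda_{24}\cdot\big(\omega_5+\omega_3\lambda_{35}(\lambda_{35}+\lambda_{34}\lambda_{45})\big).$$
Both asymmetric pieces occur in $(1,4\mid5)$, which is therefore redundant. The converse fails because of the link $[1^\downarrow,2^\downarrow]$.

## 3 LIMITS OF AXIOMS AND ALGORITHMS

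### 3.1 Inference rules

A *rule on $r$ variables* says that if certain statements on these variables hold, then at least one of certain others holds. We require it to be true for all regular Gaussians. It may be applied to any $r$ nodes, with a fixed set of further nodes added to all conditioning sets. The gaussoid axioms (Appendix A) are rules on three variables.

We call $t$ *derivable* from $G$ and $s$ if it belongs to every set of statements that contains $s$ and the d-separations and satisfies the rules. This permits arbitrary case distinctions.

**Proposition 3 (no bounded axiomatisation).** *For every $n\ge5$ there are a polytree $G$ on $n$ nodes and statements $s,t$ such that $t$ is redundant given $G$ and $s$, but is not derivable by the rules on at most $n-2$ variables.*

The case $n=5$ is Example 1. It refutes the conjecture of Drton et al. (2024) at the first size that they left open.

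### 3.2 Several violations

The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to deciding universal sentences over the reals. It contains coNP, and its complements form $\exists\mathbb R$.

**Proposition 4 (six statements).** *Deciding whether $t$ is redundant given a DAG and six statements is $\forall\mathbb R$-complete. The same holds for a single premise $I\perp\!\!\!\perp J\mid K$ about sets, even if $|I|=|K|=3$.*

## 4 RELATED WORK

The closest work is that of Drton et al. (2024). They observed that the problem leads to factorising one determinant, and computed factorisations like the one in Example 2. We find the factors graphically for every DAG, decide when two statements share a factor, and determine the real zeros. Example 1 shows why the last step is needed, as divisibility misses its implication.

The splitting of nodes in Example 1 comes from Faller and Janzing (2025), whose mediation of active paths resembles our matching of pieces. Their criterion certifies that a dependence is not implied by earlier tests, and it does not concern Gaussian implication. Bouckaert (1995) and Peña (2007) read dependences from minimal Markovian DAGs by axiomatic means. Peña's criterion for polytrees leaves out unconditioned colliders with two conditioned children, which foreshadows Example 1.

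Gaussoids are due to Lněnička and Matúš (2007). Unrestricted Gaussian implication has no finite axiomatisation (Šimeček, 2006; Sullivant, 2009) and is $\forall\mathbb R$-complete (Boege, 2022b). On the other hand, the gaussoid axioms are complete for two premises (Boege, 2022a). Propositions 3 and 4 show that both negative results persist when all but one, respectively six, of the premises are the d-separations of a DAG.

Sullivant et al. (2010) characterise the minors of $\Sigma$ that vanish identically, and Draisma et al. (2013) expand the others without cancellation. Our pieces are blocks in the sense of Dulmage and Mendelsohn (1958). Lemma 3 is an analogue of Frobenius' irreducibility theorem (see Brualdi and Ryser, 1991). That theorem assumes independent entries, whereas ours are tied together by symmetry.

## 5 DISCUSSION AND LIMITATIONS

The consequences of one faithfulness violation can be read from the graph, although no bounded set of rules produces them. For discovery, Proposition 1 identifies the tests that a single cancellation corrupts together. Agreement among such tests should not be counted as separate evidence.

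Our results concern exact independences among scalar Gaussian variables. As in the original problem, edge weights may be zero. If they are required to be non-zero, the criterion remains sufficient but is no longer necessary. The complexity for two to five additional statements is left open.

## A DETAILED DEFINITIONS

**Gaussoid axioms.** Statements are symmetric in their first two entries, and $kL$ means $\{k\}\cup L$. The axioms are

1. $(i,j\mid L)\wedge(i,k\mid jL)\Rightarrow(i,k\mid L)\wedge(i,j\mid kL)$,
2. $(i,j\mid kL)\wedge(i,k\mid jL)\Rightarrow(i,j\mid L)\wedge(i,k\mid L)$,
3. $(i,j\mid L)\wedge(i,k\mid L)\Rightarrow(i,j\mid kL)\wedge(i,k\mid jL)$,
4. $(i,j\mid L)\wedge(i,j\mid kL)\Rightarrow(i,k\mid L)\vee(j,k\mid L)$.

**The matrix of a DAG.** Let $M$ be the symmetric matrix indexed by all symbols $x_v,e_v$, with
$$M[e_v,e_v]=\omega_v,\qquad M[x_u,e_v]=b_{uv}\quad\text{if }u=v\text{ or }u\to v,$$
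and zeros elsewhere. We treat the $\omega_v$ and $b_{uv}$ as indeterminates, and write $N$ for their number. For a stretch or loop $\beta$ with signature $(R,Q)$, set
$$f_\beta=\det M[R,Q],\qquad \deg_\beta(z)=\mathbb I[z\in R]+\mathbb I[z\in Q].$$
Matching pieces have the same polynomial up to sign.

Each of the two port maps is a bijection from the states of $D_K$ to the symbols other than $x_k$, $k\in K$. By inspection, for states $\sigma,\tau$,
$$M[\operatorname{in}\tau,\operatorname{out}\sigma]\neq0\iff\sigma=\tau\ \text{ or }\ \sigma\to\tau\text{ is an arc}.\tag{1}$$

*Scaling* a symbol $z$ by $\alpha\neq0$ multiplies row $z$ and column $z$ by $\alpha$. This maps parameter points to parameter points and multiplies $f_\beta$ by $\alpha^{\deg_\beta(z)}$.

The model corresponds to the *standard* points, where $b_{vv}=1$, $b_{uv}=-\lambda_{uv}$ and $\omega_v>0$. A real point is *admissible* if all $b_{vv}\ne0$ and $\omega_v>0$. Scaling each $e_v$ by $1/b_{vv}$ makes it standard, without changing which minors vanish.

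## B OMITTED PROOFS

### B.1 Factorisation

Paths in $D_K$ do not repeat states. The order of the gates is well defined. Indeed, if two paths visited $d,d'$ in opposite orders, then a prefix of one and a suffix of the other would join at $d$ and avoid $d'$.

**Lemma 1 (stretches).** *Let $d<d'$ be gates and let $S$ be the interior of $[d,d']$.*

1. *Every walk from $d$ to $d'$ contains all gates between them.*
2. *A path from $i^\uparrow$ to $j^\downarrow$ meets $S$ exactly in its part strictly between $d$ and $d'$.*
3. *A closed walk that meets $S$ and avoids $d,d'$ lies in $S$.*
4. *The interiors of links contain no gates and are pairwise disjoint.*

*Proof.* For 1, substitute the walk into a path from $i^\uparrow$ to $j^\downarrow$. The result must contain every gate.

For 2, the middle part lies in $S$ by definition. If the path met $S$ before $d$, we could continue from there to $d'$ and on to $j^\downarrow$ without visiting $d$. The case after $d'$ is symmetric.

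For 3, insert the closed walk into a walk of the stretch.

The first claim of 4 follows from 2. A state shared by two links would give a walk from the start of the earlier link to the end of the later one with no gate in between, contrary to 1. ∎

Let $M_s$ be $M$ without the rows $x_v$, $v\in K\cup\{i\}$, and without the columns $x_v$, $v\in K\cup\{j\}$.

**Lemma 2 (factorisation).** *At a standard point, $s$ holds iff $\det M_s=0$. If $s$ is not a d-separation, then $\det M_s$ is $\pm\prod_\beta f_\beta$, over the pieces of $s$, times a monomial in the $b_{vv}$ and $\omega_v$. For a hinge $c$, moreover,*
$$\det M_s=\pm h_c\,r_c,$$
*where $h_c$ is the polynomial of $[c^\downarrow,c^\uparrow]$ and $r_c$ is the complementary minor of $M_s$.*

*Proof.* Let $B=(b_{uv})$ and $\Omega=\operatorname{diag}(\omega)$. At a standard point $\det M=\pm1$, and the $x$-block of $M^{-1}$ is $-(B\Omega^{-1}B^\top)^{-1}=-\Sigma$. Jacobi's identity gives $\det M_s=\pm\det\Sigma_{iK,jK}$, which vanishes iff $s$ holds.

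The rows of $M_s$ are the in-ports of all states but $i^\uparrow$. Its columns are the out-ports of all states but $j^\downarrow$. By (1), a non-zero term of the determinant consists of a path from $i^\uparrow$ to $j^\downarrow$, some disjoint cycles, and fixed states.

By Lemma 1, the path runs through the links in order, and each cycle lies in a loop or in the interior of a link. So every term assigns the columns of each piece to the rows of that piece. It fixes the states that are neither gates nor interior to a piece, and these contribute $b_{vv}$ or $\omega_v$. This proves the first factorisation.

By Lemma 1(2) and (3), every term also assigns the columns of $[c^\downarrow,c^\uparrow]$ to its rows. This proves the second. ∎

**Lemma 3 (irreducibility).** *For every piece $\beta$, the polynomial $f_\beta$ is irreducible over $\mathbb C$.*

*Proof.* Let $(R,Q)$ be the signature. For $Y\subseteq Q$, let $\Gamma(Y)$ be the set of rows in $R$ with a non-zero entry in some column of $Y$. We first show
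$$|\Gamma(Y)|\ge|Y|+1\qquad\text{for }\emptyset\neq Y\subsetneq Q.\tag{2}$$
Identify rows and columns with their states. Then $\Gamma(Y)$ contains the interior states of $Y$ and the successors of $Y$ among the rows.

For a loop, strong connectivity gives a successor outside $Y$. The same is true for a link $[d,d']$ with $d\notin Y$, since every interior state reaches $d'$ within the link.

If $d\in Y$, we need two successors outside $Y$. Suppose there is only one, say $\sigma$. If $\sigma=d'$, then $Y$ contains the whole interior, so $Y=Q$. Otherwise $\sigma$ lies on every walk of the link and is a gate, contrary to Lemma 1(4). This proves (2).

Next fix a complex vector $y$ with support exactly $Y\neq\emptyset$. We claim that the expressions $(My)_z$, $z\in\Gamma(Y)$, are linearly independent as linear forms in the parameters. Suppose $\sum_z\mu_z(My)_z\equiv0$, where $\mu$ vanishes outside $\Gamma(Y)$. The coefficients of $\omega_v$ and $b_{uv}$ give
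$$\mu_{e_v}y_{e_v}=0,\qquad \mu_{x_u}y_{e_v}+\mu_{e_v}y_{x_u}=0 .$$
Let $e_v\in\Gamma(Y)$. If $e_v\in Y$, the first equation gives $\mu_{e_v}=0$. Otherwise $y_{e_v}=0$ and some adjacent $x_u$ lies in $Y$, so the second equation gives $\mu_{e_v}=0$. Each $x_u\in\Gamma(Y)$ is adjacent to some $e_v\in Y$, and the second equation now gives $\mu_{x_u}=0$. The claim follows.

Consider the pairs consisting of a point of $\mathbb C^N$ and a kernel vector of $M[R,Q]$ with support $Y$, taken up to scale. By the claim, they form a vector bundle over a torus. This is an irreducible variety of dimension
$$N-|\Gamma(Y)|+|Y|-1 .$$
The dimension is $N-1$ for $Y=Q$, and at most $N-2$ otherwise, by (2).

The zero set of $f_\beta$ is the union of the projections of these varieties. So $f_\beta\neq0$. It is homogeneous of positive degree, so all components of its zero set have dimension $N-1$. Hence there is only one component, and $f_\beta$ is a constant times a power of an irreducible polynomial.

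It remains to exclude proper powers. If $\beta$ is asymmetric, then $f_\beta$ has degree one under the scaling of some symbol. If $\beta$ is symmetric, then (2) shows that $Q$ has more symbols $e_v$ than $x_v$. So every term contains some $\omega_v$, while $f_\beta$ has degree at most one in each $\omega_v$. In either case the power is one. ∎

**Lemma 4 (the polynomial determines the piece).** *Let $\beta$ be an asymmetric piece of $s$ and $\beta'$ a piece of $t$. If $f_\beta$ and $f_{\beta'}$ are proportional, then the pieces match. They are then either both loops, or both links with the same gate ports.*

*Proof.* Scaling shows $\deg_\beta=\deg_{\beta'}$, so $\beta'$ is asymmetric too. Consider the pair $(\deg x_v,\deg e_v)$ for each node $v$. An interior state $v^\uparrow$ or $v^\downarrow$ contributes $(1,1)$, and an interior $v^\circ$ contributes $(0,2)$. A gate port contributes $(1,0)$ or $(0,1)$.

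The two gates of an asymmetric link belong to different nodes, since otherwise the link is its own mirror image. Thus exactly two nodes have an odd sum, and at each of them the gate port is the symbol of larger degree. In a loop, no node has an odd sum. So the two pieces have the same type and the same gate ports.

After subtracting the gate ports, the pair at $v$ tells us whether the interior contains no state of $v$, the state $v^\circ$, exactly one of $v^\uparrow,v^\downarrow$, or both. Hence the two interiors have equal size, and every interior state of $\beta'$ is a state of $D_K$. By (1), the arcs between such states are the same in $D_K$ and $D_C$. It suffices to show that the interior of $\beta'$ lies in that of $\beta$. We may first mirror $\beta'$ by exchanging $a$ and $b$.

*Links.* Let $\beta=[d,d']$. Mirror $\beta'$ if necessary so that it starts with the out-port of $d$ and ends with the in-port of $d'$. The port maps of $D_C$ are injective, so neither $d$ nor $d'$ is interior to $\beta'$. By (1), each walk of $\beta'$ then gives a walk of $[d,d']$ with the same interior states.

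*Loops.* Every cycle contains a state $v^\circ$, because $G$ is acyclic. So a non-trivial strongly connected component of $D_K$ equals its mirror image. As $\beta$ is asymmetric, it is not such a component. By Lemma 1(3), a closed walk that meets $\beta$ and avoids all gates stays in $\beta$. Hence some closed walk through $\beta$ contains a gate.

Let $d$ be the earliest gate from which $\beta$ can be reached without passing another gate. Take any closed walk that starts in $\beta$ and contains a gate. Its last gate is at least $d$. Its first gate is at most $d$, for otherwise Lemma 1(1) would place $\beta$ inside the link that starts at $d$. By Lemma 1(1), the walk contains $d$. It follows that $\beta$ is a strongly connected component of $D_K-d$.

Since $d\notin\beta$, the degrees show that $\beta'$ does not contain both $d$ and its mirror image. So we may assume $d\notin\beta'$. Then $\beta'$ is strongly connected in $D_K-d$ and shares a state $v^\circ$ with $\beta$. Therefore $\beta'\subseteq\beta$. ∎

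### B.2 Real zeros and the criterion

For $c\notin K$ and $k\in K$, let $q_k$ be the part of $p_{ck}$ that comes from paths with no earlier node in $K$. Splitting paths at their first node in $K$ gives
$$p_{cv}=\sum_{k\in K}q_k\,p_{kv}\quad\text{whenever all directed paths from }c\text{ to }v\text{ meet }K.\tag{3}$$
For $v\in K$ this system is unitriangular. So all $q_k$ vanish iff all $p_{ck}$ do.

**Lemma 5 (real zeros).**

1. *A symmetric piece that is not a link $[c^\downarrow,c^\uparrow]$ has no standard zero.*
2. *For a hinge $c$ of $s$, at a standard point, $h_c=0$ iff $p_{ck}=0$ for all $k\in K$.*
3. *If $\beta$ is an asymmetric piece and $f_\beta$ does not divide a polynomial $g$, then some admissible point has $f_\beta=0$ and $g\ne0$.*

*Proof.* Suppose $R=Q=\{x_u:u\in U\}\cup\{e_w:w\in W\}$. Then
$$\det M[R,R]=\pm\det\Omega_{WW}\cdot\det\big(B_{UW}\Omega_{WW}^{-1}B_{UW}^\top\big).$$
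This vanishes iff the rows of $B_{UW}$ are linearly dependent.

For 1, the gates of a symmetric link belong to the same node, by the parity count in the proof of Lemma 4. So the piece is a loop or a link $[v^\uparrow,v^\downarrow]$. In both cases $U\subseteq W$, and $B_{UU}$ is unitriangular in a topological order.

For 2, the stretch $[c^\downarrow,c^\uparrow]$ is its own mirror image, with $U\setminus W=\{c\}$, $W\setminus U\subseteq K$ and $U\cap K=\emptyset$. Consider a directed path from $c$ that ends at its first node in $K$. Going down this path and back is a walk of the stretch. So its last node lies in $W$ and its other nodes lie in $U$.

Now consider the equations $y^\top B_{UW}=0$. Those of the columns $v\in U\setminus\{c\}$ say that $y_v$ is $y_c$ times the sum over paths from $c$ to $v$ within $U$. Those of the columns $k\in W\cap K$ then say $y_cq_k=0$. For $k\in K\setminus W$, the sum $q_k$ is empty. So a non-zero solution exists iff all $q_k$ vanish.

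For 3, scale a symbol of degree one by $-1$. This negates $f_\beta$ and preserves the open convex set $O=\{\omega>0\}\subseteq\mathbb R^N$. Thus $f_\beta$ takes both signs on $O$. Every small translate of a segment joining the two signs contains a zero, so the real zeros in $O$ have dimension $N-1$.

The polynomial $f_\beta$ is not proportional to any $b_{vv}$, since a piece with one row is a single arc. By Lemma 3, it does not divide $g\prod_vb_{vv}$. The common zeros of these two polynomials therefore have dimension at most $N-2$. ∎

*Proof of Proposition 1.* If an outer hinge has zero total effect on $K$, or an asymmetric piece vanishes, then $s$ holds by Lemmas 2 and 5(2).

Conversely, suppose $s$ holds and no asymmetric piece vanishes. By the same lemmas and Lemma 5(1), some hinge $c'$ has $p_{c'k}=0$ for all $k\in K$. Choose an outer hinge $c$ with $c^\downarrow\le c'^\downarrow<c'^\uparrow\le c^\uparrow$. Follow any directed path from $c$ to its first node in $K$, and then go back. By Lemma 1(1), this walk contains $c'^\downarrow$. So all directed paths from $c$ to $K$ pass through $c'$, and $p_{ck}=p_{cc'}p_{c'k}=0$. This proves part 1.

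For part 2, let $g$ be the product of $\det M_t$ over all $t$ that are not d-separations and have no piece matching $\beta$. By Lemmas 2–4, $f_\beta$ does not divide $g$. Take a point from Lemma 5(3) and make it standard. ∎

*Proof of Proposition 2.* **Sufficiency.** Let $s$ hold and apply Proposition 1(1). If an asymmetric piece vanishes, so does its match in $t$. Otherwise some outer hinge $c$ has zero total effect on $K$. By condition 2 and equation (3), it has zero total effect on $C$. Since $c$ is a hinge of $t$, Lemmas 2 and 5(2) show that $t$ holds.

**Necessity.** Suppose $t$ is redundant. Condition 1 follows from Proposition 1(2). Let $c$ be an outer hinge of $s$.

*Step 1: $c\notin C$.* Otherwise $M_t$ contains no weight $\lambda_{cv}$. Take a point where $t$ fails and set all these weights to zero. Then $s$ holds and $t$ still fails.

*Step 2: $c$ is a hinge of $t$.* Let $d$ be the gate of $s$ before $c^\downarrow$, and $d'$ the gate after $c^\uparrow$. They exist because the first gate is $i^\uparrow$ and the last is $j^\downarrow$. The links $[d,c^\downarrow]$ and $[c^\uparrow,d']$ are asymmetric, and both have the gate port $e_c$.

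If these links matched each other, their other gate ports would agree, so $d'$ would be the mirror image of $d$. This is impossible:

- $d=u^\circ$ would give $d=d'$;
- $d=u^\uparrow$ would give an arc $d\to d'$ that bypasses $c^\downarrow$;
- $d=u^\downarrow$ would contradict that $c$ is outer.

By condition 1 and Lemma 4, $t$ therefore has two different asymmetric links with gate port $e_c$. Different links share no row and no column. So one of them ends at $c^\downarrow$ and the other starts at $c^\uparrow$, and both states are gates of $t$. If $c^\uparrow<c^\downarrow$, the arc between them would make them consecutive, and the link ending at $c^\downarrow$ would be symmetric. Hence $c^\downarrow<c^\uparrow$.

*Step 3: all directed paths from $c$ to $C$ meet $K$.* Suppose a path $\pi$ does not, and cut it at its first node in $C$. Write $\det M_t=\pm h_cr_c$ as in Lemma 2. For each node $v$ of $\pi$, the row and the column $x_v$ either belong to the block of $h_c$ or are absent from $M_t$. So $r_c$ contains no weight of an edge whose tail is on $\pi$.

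Take a standard point with $r_c\neq0$. Give the edges of $\pi$ weight one, and all other edges with tail on $\pi$ weight zero. Then $p_{cv}$ is one on $\pi$ and zero elsewhere. By Lemma 5(2), $s$ holds and $t$ fails, a contradiction.

**Running time.** Each state graph has size $O(|V|+|E|)$. The gates, links and loops can be found, and all hinges tested, with $O(|V|)$ graph searches. The signatures of one statement have total size $O(|V|)$, so comparing them takes time $O(|V|^2)$. ∎

### B.3 Axioms

*Proof of Proposition 3.* Let $|K|=n-3$, and let $G$ have the edges $i\to c\leftarrow j$ and $c\to k$ for $k\in K$. Put $s=(i,j\mid K)$ and $t=(i,j\mid k_1)$ for some $k_1\in K$. By Proposition 2, $t$ is redundant.

Let $\mathcal M$ consist of $s$ and the d-separations, so that $t\notin\mathcal M$. It suffices to show, for disjoint $W,L\subseteq V$ with $|W|\le n-2$, that
$$\{(u,v\mid S):\ \{u,v\}\cup S\subseteq W,\ (u,v\mid S\cup L)\in\mathcal M\}\tag{4}$$
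is the independence model of a regular Gaussian on $W$. Then $\mathcal M$ satisfies every rule applied to $W$ and $L$.

If $s$ does not contribute to (4), take a distribution that is faithful to $G$, condition on $L$, and marginalise to $W$.

Otherwise $i,j\in W$ and $L\subseteq K\subseteq W\cup L$. The bound on $|W|$ forces $L\neq\emptyset$. Put $K'=K\setminus L$. Let $G'$ arise from $G$ by deleting $L$ and adding $i\to j$. Given $L$, the d-separations of $G$ are the statements $(k,v\mid S)$ with $k\in K'$ and $c\in S$. These are also the d-separations of $G'$. We need a Gaussian with exactly these independences and $s'=(i,j\mid K')$, since its marginal on $W$ then realises (4).

If $K'=\emptyset$, take a distribution faithful to $i\to c\leftarrow j$. Otherwise apply Proposition 1(2) in $G'$ to the link $[i^\downarrow,j^\downarrow]$ of $s'$. Its interior consists of $c^\downarrow$, $c^\uparrow$, $j^\uparrow$ and all $k^\circ$ with $k\in K'$.

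A statement with a matching piece must therefore condition on exactly $K'$, and must have gates at both $i$ and $j$. The walk $i^\uparrow\to i^\downarrow\to c^\downarrow$ excludes $(i,c\mid K')$, and the walk $j^\uparrow\to j^\downarrow\to c^\downarrow$ excludes $(j,c\mid K')$. Only $s'$ remains. ∎

### B.4 Hardness

*Proof of Proposition 4.* Membership follows from Lemma 2, since determinants have arithmetic circuits of polynomial size. For hardness we use that it is $\exists\mathbb R$-complete to decide whether a rank-three matroid, given by its bases, is representable over $\mathbb R$ (Kim et al., 2024, building on Mnëv's universality theorem). Deleting loops and parallel elements, we may assume that the matroid is simple.

**A system of span conditions.** Take an unknown $y_w\in\mathbb R^3$ for each element $w$. Add three *sources* $c_1,c_2,c_3$, whose vectors are fixed to be the unit vectors. A *check* with *subject* $w$ and *list* $T$ requires
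$$y_w\in\operatorname{span}\{y_u:u\in T\}.$$
For each dependent triple, require one element to lie in the span of the other two. For each basis, require all three sources to lie in its span. This system is solvable iff the matroid is representable.

We may hand some checks of $w$ to a new subject $w'$ if we add the check $y_w\in\operatorname{span}\{y_{w'}\}$. The new checks imply the old ones, and $y_{w'}=y_w$ extends any old solution. Hand all checks of each source to one new unknown. Then, while some unknown is the subject of more than two checks, hand half of them to each of two new unknowns. Pad with the trivial check whose list is $\{c_1,c_2,c_3\}$. Now every source is the subject of one check, every other unknown is the subject of two, and the size is polynomial.

**The DAG.** Let $w_1,\dots,w_m$ be all unknowns, including the sources. Each is a node. For a non-source $w$, take nodes $k_w,k'_w$ for its two checks, with edges $k_w\leftarrow w\to k'_w$. For $w=c_l$, take
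$$k_w\leftarrow a_l\to i_l\to c_l\to k'_w,$$
where $k'_w$ stands for its check and $k_w$ is a dummy. Add nodes $z_0,\dots,z_m$ with $z_{r-1}\to k_{w_r}$ and $z_r\to k'_{w_r}$. These edges form a path from $z_0$ to $z_m$, which we call the *backbone*. The remaining edges are

- $a_l\to j_l\to c_l$, with a new node $j_l$, for $l=1,2,3$,
- $w\to\hat w$, with a new node $\hat w$, for every unknown $w$,
- $\hat c_l\to w$ for every $l$ and every non-source $w$,
- $\hat u\to k$ whenever $u$ is in the list of the check $k$.

The graph is acyclic. Let $J$ be the set of all $k_w$ and $k'_w$, and let $C$ consist of $J$, all $\hat w$ and all $j_l$. Put $t=(z_0,z_m\mid C)$. The six premises are
$$(a_l,c_l\mid\emptyset)\quad\text{and}\quad(i_l,j_l\mid J\cup\{a_l\}),\qquad l=1,2,3 .$$

**What the statements say.** The precision matrix of the nodes outside $C$, given $C$, is tridiagonal in the order of the backbone. The corner entry of its inverse is a non-zero multiple of the product of its superdiagonal entries. So $t$ fails iff all backbone weights are non-zero.

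The first premise for $l$ says
$$\lambda_{a_li_l}\lambda_{i_lc_l}+\lambda_{a_lj_l}\lambda_{j_lc_l}=0 .$$
Given $a_l$, the variables $i_l$ and $j_l$ can be replaced by their noise terms, which reach $J$ only through $c_l$. As in Example 1, the second premise therefore says that $\lambda_{i_lc_l}\lambda_{j_lc_l}=0$, or that $p_{c_lk}=0$ for all $k\in J$.

**Correctness.** Suppose the premises hold and $t$ fails. The first premises give $\lambda_{j_lc_l}\neq0$, so the sources have zero total effect on $J$. Put $y_v=(p_{c_1v},p_{c_2v},p_{c_3v})$ for every node $v$. The sources receive the unit vectors, and $y_{z_r}=0$. A check $k$ with subject $w$ and list $T$ gives
$$0=y_k=\lambda_{wk}\,y_w+\sum_{u\in T}\lambda_{\hat uk}\lambda_{u\hat u}\,y_u .$$
Since $\lambda_{wk}\neq0$, the system is solved.

Conversely, take a solution. Give weight one to the backbone, to each $w\to\hat w$ and to each $a_l\to j_l$, and weight $-1$ to each $j_l\to c_l$. Let the weights $\hat c_l\to w$ be the coordinates of $y_w$. For a check $k$ with $y_w=\sum_u\alpha_uy_u$, set $\lambda_{\hat uk}=-\alpha_u$. Then all premises hold and $t$ fails. Thus $t$ is redundant iff the matroid is not representable.

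Finally, let $A=\{a_1,a_2,a_3\}$. For $k\in J$ we have $\operatorname{Cov}(c_l,k\mid A)=\operatorname{Var}(c_l\mid A)\,p_{c_lk}$. The single premise $\{c_1,c_2,c_3\}\perp\!\!\!\perp J\mid A$ thus says that the sources have zero total effect on $J$, and the same argument applies. ∎
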